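# The Kernel Likelihood Ratio Without a Ridge: A Jensen–Shannon Limit, a Wilks Phenomenon and a Sharp Regularisation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Santoro and Panaretos compare two samples through the regularised relative entropy between their kernel Gaussian embeddings, which they read as a likelihood ratio. We ask how the actual likelihood ratio of this Gaussian model, Bartlett's statistic, relates to the likelihood ratio of the data. For Matérn kernels of any smoothness $\nu$, in any dimension $d$, the two are asymptotically proportional. At a fixed bandwidth and with no ridge, the centred Bartlett statistic divided by $n$ converges to $4\nu/d$ times the Jensen–Shannon divergence. The reason is that the log-determinant of a Gram matrix estimates Shannon entropy. The null limit of the statistic is normal and distribution-free, and the permutation test is consistent along every bounded sequence of ridges, zero included. The relative entropy test behaves differently. For densities bounded above and below, it is consistent exactly when its vanishing ridge satisfies $n^{1+2\nu/d}\gamma_n\to\infty$. With a smaller ridge, its p-value tends to one at some fixed alternatives.

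**MSC2020 classes:** 62G10, 62G20, 60D05, 60F05, 46E22

## 1 Introduction

Let $X=\{X_1,\dots,X_n\}\sim\mathbb P$ and $Y=\{Y_1,\dots,Y_n\}\sim\mathbb Q$ be independent i.i.d. samples, from which we must decide between
$$H_0:\mathbb P=\mathbb Q\qquad\text{and}\qquad H_1:\mathbb P\ne\mathbb Q .$$
If the densities $p,q$ were known, we could use the log-likelihood ratio against the closest null density $r=(p+q)/2$,
$$\Lambda_n=\sum_{i=1}^n\log\frac{p(X_i)}{r(X_i)}+\sum_{i=1}^n\log\frac{q(Y_i)}{r(Y_i)}.$$
Writing $\mathrm h(p)=-\int p\log p$, the average $\Lambda_n/2n$ converges to the Jensen–Shannon divergence $\mathrm{JS}(\mathbb P,\mathbb Q)=\mathrm h(r)-\frac12\mathrm h(p)-\frac12\mathrm h(q)$.

Nonparametric tests must do without $\Lambda_n$. Graph-based tests count agreements between the labels of nearby points [12, 13]. Kernel tests compare mean embeddings [7], and become minimax optimal after spectral regularisation [8, 9]. When kernel methods target quantities of Shannon type, they usually do so by shrinking the bandwidth [1, 2] or by fitting a regularised density ratio [21].

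Santoro, Waghmare and Panaretos [24] embed each distribution as a Gaussian measure on a reproducing kernel Hilbert space (RKHS), and show that distinct non-atomic distributions receive mutually singular Gaussians. Santoro and Panaretos [23] build a test on the ridge-regularised relative entropy of the two empirical Gaussians, and prove consistency when $n\gamma_n^4\to\infty$. They interpret their statistic as a likelihood ratio. The Gaussian model also has a likelihood ratio in the textbook sense, namely the Bartlett–Box criterion for equal covariances [3, 4]. Since feature vectors are far from Gaussian, it is natural to ask: *does the likelihood ratio of the Gaussian embeddings have anything to do with $\Lambda_n$?*

**Contributions.** For Matérn kernels, which include the Laplacian kernel used in [23], it does. Once the Bartlett statistic is centred and its ridge is removed, it equals $(2\nu/d)\Lambda_n+o_P(n)$ (Theorem 3.3). The bandwidth stays fixed, and the densities need only have compact support and finite entropy. The permutation test is consistent for every bounded sequence of ridges (Theorem 3.6). The ridgeless statistic has a null limit free of nuisance parameters, which is a Wilks phenomenon in the sense of [6] (Theorem 3.7). We also find the exact amount of regularisation that the test of [23] needs (Theorem 3.8). The critical order is $n^{-1-2\nu/d}$, far below the order $n^{-1/4}$ in [23] and the order $n^{-1}\log n$ assumed for spectrally regularised tests in [9].

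Bartlett's functional of two RKHS covariances has been used before as a similarity between sets, under the names of Bhattacharyya and Stein divergence [11, 16]. What we add is its sampling theory. For quasi-uniform designs, known bounds on kriging variances (see [15]) give the $n\log n$ term of a Matérn log-determinant. The entropy appears in the next term, of order $n$. Our proofs follow the local Poisson approximation and martingale methods of Penrose and Yukich [19, 20]. The locality that these methods require is a form of the screening effect studied by Stein [25, 26], and we prove the version that we need.

## 2 Background

Let $k$ be a continuous positive semidefinite kernel on a compact metric space $\mathcal X$, with RKHS $\mathcal H$ and feature vectors $k_x=k(x,\cdot)$. The kernel is *universal* if $\mathcal H$ is dense in $C(\mathcal X)$.

**Kernel Gaussian embeddings.** Put $\mathbf m_X=\frac1n\sum_ik_{X_i}$ and $\mathbf S_X=\frac1n\sum_ik_{X_i}\otimes k_{X_i}$. The statistic of [23] is the regularised relative entropy of $\mathcal N(\mathbf m_X,\mathbf S_X)$ with respect to $\mathcal N(\mathbf m_Y,\mathbf S_Y)$. With $\mathrm L_\gamma(\mathbf S)=\log\det(\mathbf I+\mathbf S/\gamma)$, and with the Carleman–Fredholm determinant expanded, it reads
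$$2\,\mathfrak T_\gamma(X,Y)=\big\|(\mathbf S_Y+\gamma\mathbf I)^{-1/2}(\mathbf m_X-\mathbf m_Y)\big\|_{\mathcal H}^2+\operatorname{trace}\big[(\mathbf S_Y+\gamma\mathbf I)^{-1}(\mathbf S_X-\mathbf S_Y)\big]-\mathrm L_\gamma(\mathbf S_X)+\mathrm L_\gamma(\mathbf S_Y).\tag{1}$$
The *central* version omits the first (Mahalanobis) term.

**Gram determinants and kriging.** For a finite family $A$ of points with Gram matrix $K_A$, and $\tau\ge0$ such that $K_A+\tau I$ is invertible, define
$$F_\tau(A)=\log\det(K_A+\tau I),\qquad c_\tau(x,y\mid A)=k(x,y)-k(x,A)(K_A+\tau I)^{-1}k(A,y).$$
The *kriging variance* is $v_\tau(x\mid A)=c_\tau(x,x\mid A)$. Schur's determinant formula gives
$$F_\tau(A\cup\{x\})=F_\tau(A)+\log\big(\tau+v_\tau(x\mid A)\big).\tag{2}$$
For $\tau>0$, Woodbury's identity gives
$$c_\tau(x,y\mid A)=\Big\langle k_x,\Big(\mathbf I+\tau^{-1}\sum_{a\in A}k_a\otimes k_a\Big)^{-1}k_y\Big\rangle_{\mathcal H}.\tag{3}$$
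Thus $c_\tau$ is the reproducing kernel of $\mathcal H$ under the squared norm $\|g\|_{\mathcal H}^2+\tau^{-1}\sum_ag(a)^2$. Likewise, $c_0$ reproduces the functions that vanish on $A$. With the convention $\infty\cdot0=0$, in both cases
$$\frac1{v_\tau(x\mid A)}=\min\Big\{\|g\|^2_{\mathcal H}+\tau^{-1}\sum_{a\in A}g(a)^2\;:\;g(x)=1\Big\}.\tag{4}$$
In particular, $v_\tau(x\mid A)$ decreases as $A$ grows.

## 3 Ridgeless Kernel Likelihood Testing

Treat the feature vectors of a sample as centred Gaussian observations on the span of the pooled features. The ridge-penalised log-likelihood of a covariance $\mathbf\Sigma$ is
$$-\tfrac n2\big\{\log\det\mathbf\Sigma+\operatorname{trace}[\mathbf\Sigma^{-1}(\mathbf S_X+\gamma\mathbf I)]\big\}.$$
Fitting separate covariances to $X$ and $Y$, instead of a common one, gains $\frac n2\mathfrak B_\gamma$, where $\mathfrak B_\gamma$ is defined next. We take $n$ even throughout.

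**Definition 3.1.** The *kernel Bartlett statistic* is
$$\mathfrak B_\gamma(X,Y)=2\,\mathrm L_\gamma\big(\tfrac12\mathbf S_X+\tfrac12\mathbf S_Y\big)-\mathrm L_\gamma(\mathbf S_X)-\mathrm L_\gamma(\mathbf S_Y).$$
Let $X^\circ,Y^\circ$ be obtained by exchanging the first halves of the two samples. The *centred* statistic is
$$W_\gamma=\mathfrak B_\gamma(X,Y)-\mathfrak B_\gamma(X^\circ,Y^\circ)=F_{n\gamma}(X^\circ)+F_{n\gamma}(Y^\circ)-F_{n\gamma}(X)-F_{n\gamma}(Y).$$

The last equality holds because $\mathfrak B_\gamma(X,Y)+F_{n\gamma}(X)+F_{n\gamma}(Y)$ depends only on the pooled sample. If the Gram matrices are invertible, the part of $\mathfrak B_\gamma$ that diverges as $\gamma\to0$ therefore ignores the labels, and $W_0$ is well defined.

Our first observation holds for every kernel, ridge and sample size.

**Proposition 3.2.** *Let $\gamma>0$, and let $(X^\pi,Y^\pi)$ be any fixed relabelling of the pooled sample into two groups of size $n$. Then*
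$$\mathbb E\,\mathfrak B_\gamma(X,Y)\ \ge\ \mathbb E\,\mathfrak B_\gamma(X^\pi,Y^\pi).$$
*The inequality is strict if $k$ is universal, $\mathbb P\neq\mathbb Q$, and $X^\pi$ contains observations from both samples.*

To identify the size of this gap, we assume the following from now on.

- **(A0)** $\mathcal X=[0,1]^d$.
- **(A1)** $k$ is the Matérn kernel $k(x,y)=(2\pi)^{-d}\int e^{i\omega\cdot(x-y)}(\kappa^2+|\omega|^2)^{-s}d\omega$, where $s=\nu+d/2$ and $\nu,\kappa>0$.
- **(A2)** $\mathbb P,\mathbb Q$ have densities $p,q$ of finite entropy.

Two of the theorems need a stronger condition.

- **(A3)** $p$ and $q$ are bounded above and bounded away from zero on $\mathcal X$.

Multiplying $k$ by a constant only rescales $\gamma$ and leaves $W_0$ unchanged. The Laplacian kernel $e^{-\kappa|x-y|}$ is thus the case $\nu=1/2$. We write
$$b=2\nu/d.$$

**Theorem 3.3.** *Under (A0)–(A2), there is a constant $c_{\nu,d}$, depending only on $\nu$ and $d$, such that in probability*
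$$\frac1n\log\det K_X+b\log n\ \longrightarrow\ b\,\mathrm h(p)+c_{\nu,d},\qquad\qquad \frac{W_0}{n}\ \longrightarrow\ 2b\,\mathrm{JS}(\mathbb P,\mathbb Q).$$
*In particular, $W_0=b\,\Lambda_n+o_P(n)$.*

The limits do not involve $\kappa$, and $K_A$ decreases with $\kappa$ in the positive semidefinite order. The theorem therefore also holds for a data-dependent $\kappa$, such as the median heuristic, that stays in a compact subset of $(0,\infty)$ with probability tending to one.

**Example 3.4 (Laplacian kernel on the line).** For $d=1$ and $\nu=1/2$, we have $\det K_X=(2\kappa)^{-n}\prod_i(1-e^{-2\kappa u_i})$, where the $u_i$ are the sample spacings. The first limit is then the classical law for sums of log-spacings (see [5]), and $-c_{1/2,1}$ is Euler's constant. Theorem 3.3 extends this law to settings where the determinant does not factorise. It is a determinantal counterpart of the nearest-neighbour entropy estimator [17].

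**Remark 3.5 (Finite smoothness matters).** Take $k(x,y)=e^{-(x-y)^2/2}$ on $[0,1]$. By the Harish-Chandra–Itzykson–Zuber formula [14], $\det(e^{x_ix_j})$ equals $\prod_{i<j}(x_i-x_j)^2/\prod_{j<n}j!$ times the Haar average of $\exp\operatorname{trace}(DUDU^*)$ over unitary $U$, where $D=\operatorname{diag}(x_i)$. This average lies in $[1,e^n]$. For bounded densities, the law of large numbers for U-statistics gives
$$W_0/n^2\to-\tfrac12\iint\log|x-y|\,d(\mathbb P-\mathbb Q)(x)\,d(\mathbb P-\mathbb Q)(y).$$
So the Gaussian kernel yields a logarithmic energy instead of a likelihood ratio.

### 3.1 The Two-Sample Test

The *p-value* of a statistic is the fraction of relabellings at which it is at least its observed value. Rejecting when the p-value is at most $\alpha$ has level $\alpha$ for every $n$. For $\mathfrak B_\gamma$, this amounts to rejecting when
$$\det(K_X+n\gamma I)\,\det(K_Y+n\gamma I)$$
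is unusually small. We use this description to define the test at $\gamma=0$ as well.

### 3.2 Theoretical Guarantees

**Theorem 3.6 (Consistency for every ridge).** *Assume (A0)–(A2) and $\mathbb P\ne\mathbb Q$. For every bounded sequence $\gamma_n\ge0$, the p-value of $\mathfrak B_{\gamma_n}$ tends to $0$ in probability.*

Without a ridge, the null distribution is asymptotically free of both the density and the bandwidth.

**Theorem 3.7 (Wilks phenomenon).** *Assume (A0), (A1), (A3) and $\mathbb P=\mathbb Q$. There is a constant $\varsigma^2_{\nu,d}\in(0,\infty)$, depending only on $\nu$ and $d$, such that*
$$\frac{W_0}{\sqrt{2n}}\ \Longrightarrow\ \mathcal N(0,\varsigma^2_{\nu,d})\qquad\text{and}\qquad\frac{\operatorname{Var}W_0}{2n}\to\varsigma_{\nu,d}^2.$$

The relative entropy statistic does need its ridge. For $0<\varepsilon<2$, let $p_\varepsilon$ be the density equal to $\varepsilon$ on $\{x_1\le\frac12\}$ and to $2-\varepsilon$ on the rest of the cube.

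**Theorem 3.8 (Sharp regularisation threshold).** *Assume (A0) and (A1), let $0<\gamma_n\to0$, and consider either version of $\mathfrak T_{\gamma_n}$.*

1. *If $n^{1+b}\gamma_n\to\infty$, its p-value tends to $0$ in probability for all $\mathbb P\neq\mathbb Q$ satisfying (A3).*
2. *If $n^{1+b}\gamma_n$ is bounded, then for every sufficiently small fixed $\varepsilon$ its p-value tends to $1$ in probability at $(p,q)=(p_\varepsilon,p_{3\varepsilon})$.*

*Both statements hold along subsequences. Hence the test is consistent against all alternatives satisfying (A3) if and only if $n^{1+2\nu/d}\gamma_n\to\infty$.*

The failure comes from the trace in (1), which contains the total variance of predicting at the points of $X$ from the points of $Y$. Consider a sparsely sampled region where $Y$ outnumbers $X$. Shuffling the labels leaves more points to predict there, and fewer points to predict from, so the statistic increases. Bartlett's statistic has no such term.

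### 3.3 Implementation

Computing $W_0$ takes four Cholesky factorisations of order $n$. By Theorems 3.3 and 3.7, rejecting when $W_0>z_{1-\alpha}\varsigma_{\nu,d}\sqrt{2n}$, with $z_{1-\alpha}$ the normal quantile, is consistent and has asymptotic level $\alpha$ under (A3). This requires neither permutations nor a ridge. We have no closed form for $\varsigma_{\nu,d}$, but it can be approximated once by simulating uniform samples.

**Scope.** The theorems concern fixed distributions, fixed dimension and equal sample sizes. We prove no separation rates, report no experiments, and do not claim that a zero ridge maximises power. Theorem 3.8 is about the operator statistic (1) at a single ridge. It does not cover the aggregation over ridges in [23], or the matrix formula given there, which adds the ridge in non-orthonormal coordinates.

## Appendix A. Proofs

Except in the proof of Proposition 3.2, (A0)–(A2) are in force. The constants $c,C>0$ do not depend on $n$. All statistics depend only on Gram matrices, so we may take $\mathcal H=H^s(\mathbb R^d)$. Its norm and homogeneous seminorm are given by
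$$\|g\|_{\mathcal H}^2=(2\pi)^{-d}\!\int(\kappa^2+|\omega|^2)^s|\hat g|^2,\qquad [g]^2=(2\pi)^{-d}\!\int|\omega|^{2s}|\hat g|^2 .$$
Note that $[g(R\,\cdot)]=R^\nu[g]$.

**Scales.** When $\gamma_n\to0$, we pass to subsequences and assume that $\sigma_n:=n^{1+b}\gamma_n\to\sigma\in[0,\infty]$. Set $\tau=n\gamma_n$, $\theta=1/(1+b)$, and
$$\ell=\begin{cases}n^{-1/d},&\sigma<\infty,\\ \gamma_n^{1/(2s)},&\sigma=\infty,\end{cases}\qquad\tilde v=\ell^{-2\nu}v_\tau,\qquad w_n=\ell^{2\nu}/\tau .$$
If $\sigma<\infty$, then $w_n=1/\sigma_n$. If $\sigma=\infty$, then $w_n=1/(n\ell^d)\to0$ and $nw_n=\gamma_n^{-\theta}$.

**Limit objects.** For a measure $\mu$ on $\mathbb R^d$, possibly with infinite atoms, put
$$\operatorname{cap}(\mu)=\inf\Big\{[g]^2+\int g^2d\mu\;:\;g\in H^s\text{ compactly supported},\ g(0)=1\Big\}.$$
We identify point sets with their counting measures. Let $\Pi_1$ be a unit-rate Poisson process on $\mathbb R^d$, and let $\Pi_\lambda$ be its image under $y\mapsto\lambda^{-1/d}y$. For $\sigma<\infty$, define
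$$V_\sigma(\lambda)=1/\operatorname{cap}(\sigma^{-1}\Pi_\lambda),\qquad\phi_\sigma(\lambda)=\int_0^\lambda\mathbb E\log\big(\sigma+V_\sigma(u)\big)\,du .$$
Define also $V_\infty(\lambda)=1/\operatorname{cap}(\lambda\,\mathrm{Leb})$ and $\phi_\infty(\lambda)=\int_0^\lambda V_\infty(u)\,du$.

**Mixed samples.** A *mixed sample with limit* $f=\beta p+(1-\beta)q$ consists of $n$ independent points, listed in uniformly random order. Of these, $M_n$ come from $\mathbb P$ and the rest from $\mathbb Q$, where $M_n/n\to\beta$.

Under a uniformly random relabelling $\pi$, the proportion of $X$'s in $X^\pi$ tends to $1/2$ in probability. Given this proportion, $X^\pi$ and $Y^\pi$ are independent mixed samples. Limits for mixed samples therefore apply to them with $f=r$. The expected p-value is the probability that the relabelled statistic is at least the observed one. This gives the following rule.

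> (P) Suppose that the observed statistic minus the randomly relabelled one, divided by a positive sequence, converges in probability to a constant. If the constant is positive, the p-value tends to $0$. If it is negative, the p-value tends to $1$.

### Proofs of main results

These proofs use Lemmas A.3–A.7, which are proved independently under "Auxiliary results".

**Proof of Proposition 3.2.** Let $\tau=n\gamma$ and $\Delta=\mathbb P-\mathbb Q$. Let $e(j)$ be the mean of $F_\tau$ at $j$ independent points from $\mathbb P$ and $n-j$ from $\mathbb Q$. We need $e(j)+e(n-j)\ge e(0)+e(n)$, so it suffices to show that $e$ is concave, and strictly so in the second case.

Fix $1\le j\le n-1$. Let $A$ consist of $j-1$ points from $\mathbb P$ and $n-j-1$ from $\mathbb Q$. Put $u(x)=\tau+v_\tau(x\mid A)$ and $\rho(x,y)=c_\tau(x,y\mid A)/\sqrt{u(x)u(y)}$. Schur's formula gives
$$F_\tau(A\cup\{x,y\})=F_\tau(A)+\log u(x)+\log u(y)+\log\big(1-\rho(x,y)^2\big).$$
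Integrate against $\Delta\otimes\Delta$, which annihilates the first three terms. Since $\sup|\rho|<1$,
$$e(j+1)-2e(j)+e(j-1)=-\sum_{m\ge1}\frac1m\,\mathbb E\iint\rho^{2m}\,d\Delta\,d\Delta .$$
Each $\rho^{2m}$ is positive semidefinite by the Schur product theorem, so $e$ is concave.

Let $\mathbf M$ be the inverse operator in (3). The integral with $m=1$ is the squared Hilbert–Schmidt norm of $\mathbf M^{1/2}\big(\int k_x\otimes k_x\,u(x)^{-1}d\Delta(x)\big)\mathbf M^{1/2}$. It vanishes only if $\int g_1g_2\,u^{-1}d\Delta=0$ for all $g_1,g_2\in\mathcal H$. For a universal kernel, this forces $\Delta=0$. ∎

**Lemma A.1.** *For a mixed sample $Z$ with limit $f$, the following finite limits hold in probability:*
$$\frac{F_\tau(Z)}n+b\log n\to\int\phi_\sigma(f)\quad(\sigma<\infty),\qquad\quad\frac{F_\tau(Z)-n\log\tau}{nw_n}\to\int\phi_\infty(f)\quad(\sigma=\infty).$$

*Proof.* Put $\tilde v_i=\tilde v(Z_i\mid Z_1,\dots,Z_{i-1})$. By (2), the left sides equal $\frac1n\sum_i\xi_i$, where respectively
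$$\xi_i=\log(\sigma_n+\tilde v_i)\qquad\text{or}\qquad\xi_i=w_n^{-1}\log(1+w_n\tilde v_i).$$
By Lemma A.7, the $\xi_i$ at two independent uniform indices converge jointly to independent copies of
$$\xi=\log\big(\sigma+V_\sigma(Uf(\zeta))\big)\qquad\text{or}\qquad \xi=V_\infty(Uf(\zeta)).$$
Here $U$ is uniform on $(0,1)$ and $\zeta\sim f$. Lemma A.6 and (A2) give $\mathbb E|\xi|<\infty$, and integrating over $U$ gives $\mathbb E\xi=\int\phi_\sigma(f)$. Computing two moments shows that the average of the $\xi_i$, truncated to $[-L,L]$, converges in $L^2$ to the truncated mean. It remains to bound the tails uniformly in $n$.

*Upper tail.* Let $J=\{i:\xi_i>L\}$ and $t=|J|/n$. Conditioning only on earlier points with index in $J$ increases each $\tilde v_i$. So (2) and Lemma A.4(c) give
$$\sum_{i\in J}\log(\tau+\ell^{2\nu}\tilde v_i)\le F_\tau(\{Z_i\}_{i\in J})\le\sum_{j\le|J|}\log\big(\tau+C|J|j^{-1-b}\big).$$
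If $\sigma<\infty$, this yields
$$\frac1n\sum_{i\in J}\xi_i\le\frac1n\sum_{j\le tn}\log\big(\sigma_n+C(n/j)^{1+b}\big)\le Ct\log(e/t)\le Ct^\theta.$$
If $\sigma=\infty$, comparison with an integral yields
$$\frac1n\sum_{i\in J}\xi_i\le\gamma_n^\theta\sum_{j\ge1}\log\big(1+Ct\gamma_n^{-1}j^{-1/\theta}\big)\le Ct^\theta .$$
In both cases $Lt\le Ct^\theta$. Hence $\frac1n\sum_{i\in J}\xi_i\le CL^{-1/b}$, deterministically.

*Lower tail.* The $\xi_i$ are bounded below unless $\sigma=0$. In that case, let $d_i$ be the sup-norm distance from $Z_i$ to the nearest other point. Lemma A.4(b) gives $\xi_i\ge b\log(nd_i^d)-C$. Let $\mathsf M$ be the Hardy–Littlewood maximal function of $p+q$ over centred cubes. A union bound gives $P(nd_i^d\le u\mid Z_i=x)\le2^du\,\mathsf M(x)$. Therefore
$$\mathbb E\big(-\log(nd_i^d)-L\big)_+\le\int_{\mathcal X}(p+q)(x)\int_L^\infty\min\{1,2^d\mathsf M(x)e^{-u}\}\,du\,dx .$$
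This tends to $0$ as $L\to\infty$ by dominated convergence, provided $(p+q)\log^+\mathsf M$ is integrable. To see that it is, apply Young's inequality $yz\le y\log y+e^z$ with $y=p+q$ and $z=\frac12\log^+\mathsf M$. The first resulting term is integrable by (A2). The second is integrable on $\mathcal X$ by the weak-type bound $|\{\mathsf M>u\}|\le C/u$. ∎

**Proof of Theorem 3.3.** Take $\gamma_n=0$. Lemma A.6 gives $V_0(\lambda)=\lambda^{-b}V_0(1)$, so
$$\phi_0(\lambda)=c_{\nu,d}\lambda-b\lambda\log\lambda,\qquad c_{\nu,d}=b+\mathbb E\log V_0(1).$$
Apply Lemma A.1 to $X,Y,X^\circ,Y^\circ$, whose limits are $p,q,r,r$. Their ordering is immaterial, since $F_0$ is symmetric. The last assertion follows from the law of large numbers for $\Lambda_n$. ∎

**Proof of Theorem 3.6.** Passing to subsequences, assume that $\gamma_n\to\gamma$.

If $\gamma=0$, Lemma A.1 shows that the difference in (P), divided by $n$ or by $nw_n$, converges to
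$$\int\big\{2\phi_\sigma(r)-\phi_\sigma(p)-\phi_\sigma(q)\big\}.$$
This is positive, because $\phi_\sigma$ is strictly concave for every $\sigma\in[0,\infty]$ (Lemma A.6).

If $\gamma>0$, the Banach-space law of large numbers gives convergence of the empirical covariances in trace norm. The limits $\mathbf S_{\mathbb P}$ and $\mathbf S_{\mathbb Q}$ differ, because $k$ is universal, while both relabelled covariances tend to their midpoint. Continuity and strict concavity of $\mathrm L_\gamma$ again give a positive limit in (P). ∎

**Proof of Theorem 3.7.** Take $\gamma_n=0$. Split $X=G_1\cup G_2$ and $Y=G_3\cup G_4$ into halves. With indices modulo $4$,
$$W_0=\sum_{j=1}^4(-1)^jF_0(G_j\cup G_{j+1}).$$
The four log-determinants have the same law, and are integrable by (2) and Lemma A.4(b). So $\mathbb EW_0=0$.

*Martingale decomposition.* List the observations as $Z_1,\dots,Z_{2n}$, cycling through the four groups, and let $\mathcal F_i$ be generated by the first $i$ of them. For $Z_i\in G_j$, define
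$$\delta_i(x)=\log\frac{\tilde v\big(x\mid (G_j\cup G_{j+1})\setminus\{Z_i\}\big)}{\tilde v\big(x\mid (G_j\cup G_{j-1})\setminus\{Z_i\}\big)},\qquad\bar\delta_i(x)=\mathbb E[\delta_i(x)\mid\mathcal F_{i-1}].$$
By (2), $W_0-(-1)^j\delta_i(Z_i)$ does not involve $Z_i$. The increments of the martingale $\mathbb E[W_0\mid\mathcal F_i]$ are therefore $(-1)^j\big(\bar\delta_i(Z_i)-\int\bar\delta_ip\big)$. Their conditional variances are
$$s_i^2=\int\bar\delta_i^2p-\Big(\int\bar\delta_ip\Big)^2 .$$
By Lemma A.4(d), every moment of $\delta_i(x)$ is bounded uniformly in $i$, $x$ and $n$.

*The local limit.* Let $\Pi^-,\Pi^0,\Pi^+$ be independent Poisson processes of equal intensity, whose points carry independent uniform marks in $(0,1)$. Let $\mathcal G_t$ be generated by the points with marks at most $t$. Put
$$\delta=\log\frac{\operatorname{cap}(\infty\cdot(\Pi^0\cup\Pi^-))}{\operatorname{cap}(\infty\cdot(\Pi^0\cup\Pi^+))},\qquad\varrho(t)=\mathbb E\big[(\mathbb E[\delta\mid\mathcal G_t])^2\big].$$
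By symmetry, $\mathbb E\delta=0$. A dilation multiplies both capacities by the same factor, so **$\varrho$ does not depend on the intensity**.

Let $i/2n\to t\in(0,1)$, and let $x\ne x'$ be interior Lebesgue points of $p$. Form four replicas $\delta_i^{(1)},\dots,\delta_i^{(4)}$, which share $Z_1,\dots,Z_{i-1}$ and use independent copies of the later points. Then
$$\mathbb E\big[\bar\delta_i(x)^2\bar\delta_i(x')^2\big]=\mathbb E\big[\delta_i^{(1)}(x)\,\delta_i^{(2)}(x)\,\delta_i^{(3)}(x')\,\delta_i^{(4)}(x')\big].$$
As in the proof of Lemma A.7, the configurations rescaled around $x$ and $x'$ converge jointly to independent Poisson processes. At $x$, each group has a shared part of intensity $tp(x)/2$ and, in each replica, a fresh part of intensity $(1-t)p(x)/2$. The same holds at $x'$.

By Lemma A.5 and the moment bounds, the displayed expectation tends to $\varrho(t)^2$. With two replicas, the same argument gives
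$$\mathbb E\bar\delta_i(x)^2\to\varrho(t),\qquad\mathbb E[\bar\delta_i(x)\bar\delta_i(x')]\to(\mathbb E\delta)^2=0.$$
Integrating over $x$ and $x'$ by dominated convergence shows that $\int\bar\delta_i^2p\to\varrho(t)$ and $\int\bar\delta_ip\to0$ in $L^2$. Dominated convergence in $t$ now gives
$$\frac1{2n}\sum_{i=1}^{2n}s_i^2\ \longrightarrow\ \varsigma_{\nu,d}^2:=\int_0^1\varrho(t)\,dt\qquad\text{in }L^1.$$
This proves the claim about the variance.

A martingale array is asymptotically normal if its summed conditional variances converge in probability to a constant and its summed fourth moments tend to zero [10, Corollary 3.1]. For $W_0/\sqrt{2n}$, the latter sum is $O(1/n)$.

*Non-degeneracy.* By martingale convergence, $\varrho(t)\uparrow\mathbb E\delta^2$ as $t\uparrow1$. So it suffices to show that $P(\delta\ne0)>0$. Condition on $\Pi^0$ and $\Pi^-$, and let $L$ exceed the numerator in the definition of $\delta$. By Lemma A.3(a) and (c), the functions that vanish on $\Pi^0$ and satisfy $[g]^2\le L$ are equicontinuous near $0$. Those with $g(0)=1$ thus have no zero in some common ball around $0$. With positive probability $\Pi^+$ meets this ball, and then the denominator is at least $L$. ∎

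For the relative entropy statistic, define
$$\psi_\sigma(x,y)=x\,\mathbb EV_\sigma(y)-y\,\mathbb E\frac{\sigma V_\sigma(y)}{\sigma+V_\sigma(y)}-\sigma\big(\phi_\sigma(x)-\phi_\sigma(y)\big)\qquad(\sigma<\infty),$$
$$\psi_\infty(x,y)=(x-y)\phi_\infty'(y)-\phi_\infty(x)+\phi_\infty(y).$$

**Lemma A.2.** *Assume (A3) and $\gamma_n>0$. Let $Z,Z'$ be independent mixed samples with limits $f,f'$. For both versions of the statistic, in probability,*
$$\frac{2\,\mathfrak T_{\gamma_n}(Z,Z')}{nw_n}\ \longrightarrow\ \int_{\mathcal X}\psi_\sigma(f,f').$$

*Proof.* Put $\tilde v'_j=\tilde v(Z'_j\mid Z'\setminus\{Z'_j\})$. By (4), $\tilde v(Z'_j\mid Z')=\tilde v'_j/(1+w_n\tilde v'_j)$. By (3), the normalised central statistic is therefore
$$\frac1n\sum_i\tilde v(Z_i\mid Z')-\frac1n\sum_j\frac{\tilde v_j'}{1+w_n\tilde v_j'}-\frac{F_\tau(Z)-F_\tau(Z')}{nw_n}.$$
The two averages converge in $L^2$, by Lemma A.7 and the moment bounds of Lemma A.4(d). The last term converges by Lemma A.1. The limits add up to $\int\psi_\sigma(f,f')$.

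It remains to show that the Mahalanobis term $\mathfrak M$ is negligible. Since $\mathbf m_{Z'}\otimes\mathbf m_{Z'}\preceq\mathbf S_{Z'}$, formula (3) gives
$$\mathfrak M\le2+\frac2{\gamma_nn^2}\sum_{i,j}c_\tau(Z_i,Z_j\mid Z').$$
Recall that $nw_n=\ell^{2\nu}/\gamma_n\to\infty$. For independent uniform indices $I,I'$, we obtain
$$\frac{\mathbb E\mathfrak M}{nw_n}\le o(1)+2\,\mathbb E\Big[|\operatorname{corr}(Z_I,Z_{I'}\mid Z')|\sqrt{\tilde v(Z_I\mid Z')\,\tilde v(Z_{I'}\mid Z')}\Big].$$
Here $\operatorname{corr}$ is the correlation function of $c_\tau$. It is bounded by $1$ and tends to $0$ in probability by Lemma A.7. The moment bounds then show that the right side tends to $0$. ∎

**Proof of Theorem 3.8.** By Lemma A.2, the constant in (P) is $\int\{\psi_\sigma(p,q)-\psi_\sigma(r,r)\}$.

If $\sigma=\infty$, strict concavity of $\phi_\infty$ gives $\psi_\infty(x,y)\ge0$, with equality exactly when $x=y$. This proves part 1.

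For part 2, let $\bar\sigma=\sup_n\sigma_n$. The bounds below come from Lemma A.6 and are uniform over the possible subsequential limits $\sigma\in[0,\bar\sigma]$. At $(p_\varepsilon,p_{3\varepsilon})$, twice the constant in (P) equals
$$\big[\psi_\sigma(\varepsilon,3\varepsilon)-\psi_\sigma(2\varepsilon,2\varepsilon)\big]+\big[\psi_\sigma(2-\varepsilon,2-3\varepsilon)-\psi_\sigma(2-2\varepsilon,2-2\varepsilon)\big].$$
For $1\le y\le y'$, we have
$$0\le V_\sigma(y)-V_\sigma(y')\le\big((y'/y)^b-1\big)V_\sigma(1).$$
The map $V\mapsto\sigma V/(\sigma+V)$ is $1$-Lipschitz, and $\phi'_\sigma$ is bounded on $[1,2]$. So $\psi_\sigma$ is Lipschitz on $[1,2]^2$, and the second bracket is $O(\varepsilon)$.

The first bracket is at most
$$\varepsilon\,\mathbb EV_\sigma(3\varepsilon)-2\varepsilon\,\mathbb EV_\sigma(2\varepsilon)+C\varepsilon\log\tfrac1\varepsilon\ \le\ -\varepsilon(2\varepsilon)^{-b}\,\mathbb EV_0(1)+C\varepsilon\log\tfrac1\varepsilon .$$
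For small $\varepsilon$, the sum of the brackets is thus negative for all $\sigma\le\bar\sigma$. Rule (P) completes the proof. ∎

### Auxiliary results

Fix a smooth function $0\le\chi\le1$, supported in the interior of $[-\frac12,\frac12]^d$, with $\chi(0)=1$. Write $D_R=[-\frac R2,\frac R2]^d$ and $\chi_R=\chi(\cdot/R)$. The *cells* of a cube are its $N^d$ congruent subcubes, where $N=N(\nu,d)$ is chosen in the next lemma. Part (a) is a sampling inequality of the kind in [18].

**Lemma A.3.** *There exist $N$ and $C$, depending only on $\nu$ and $d$, such that the following hold for $g\in H^s$.*

*(a) If every cell of a cube $D$ of side $R$ has $\mu$-mass at least $m\in(0,\infty]$, then*
$$\sup_Dg^2\le(R^{2\nu}+4/m)\Big([g]^2+\int g^2d\mu\Big).$$

*(b) $[\chi_Rg]\le C\big([g]+R^{-\nu}\sup_{D_R}|g|\big)$.*

*(c) A family on which $[g]+\sup_D|g|$ is bounded, for one cube $D$, is locally equicontinuous and dominated by a single polynomial.*

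*Proof.* By translation and scaling, take the cube to be $D_1$. Put $M=[g]+\sup_{D_1}|g|$. Split $g=g_0+g_1$, where $\hat g_0=\hat g\,1_{\{|\omega|\le1\}}$.

We have $\|g_1\|_{H^s}\le C[g]$. By Sobolev embedding, $g_1$ has Hölder norm at most $C[g]$, with exponent $\eta=\frac12\min(\nu,1)$.

Fix an integer $j\ge s$. By Cauchy–Schwarz, the derivatives of $g_0$ of order $j$ are bounded by $C[g]$. The Taylor polynomial of $g_0$ of degree $j-1$ at the origin is therefore bounded by $CM$ on $D_1$, and so are its coefficients. Consequently all derivatives of $g_0$ of order at most $j$ are bounded by $CM(1+|y|)^j$.

This proves (c). It also proves (b), because $\|\chi g_1\|_{H^s}\le C\|g_1\|_{H^s}$ and $\|\chi g_0\|_{H^j}\le CM$.

Finally, $g$ oscillates by at most $CN^{-\eta}M$ on each cell. Choose $N$ so that $CN^{-\eta}\le\frac12$. Then
$$\sup_{D_1}|g|\le[g]+2\max_{\text{cells}}\,\min_{\text{cell}}|g|\le[g]+2\Big(m^{-1}\!\int g^2d\mu\Big)^{1/2},$$
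and Cauchy–Schwarz gives (a). ∎

**Lemma A.4.** *Let $x\in\mathcal X$ and let $A\subset\mathcal X$ be finite and non-empty.*

*(a) If $x$ lies in a cube of side $R$ whose cells each contain at least $M\geq1$ points of $A$, then $v_\tau(x\mid A)\le R^{2\nu}+4\tau/M$.*

*(b) $v_\tau(x\mid A)\ge c\operatorname{dist}(x,A)^{2\nu}$, with distance in the sup norm.*

*(c) The $j$th largest eigenvalue of $K_A$ is at most $C|A|j^{-1-b}$.*

*(d) Assume (A3), and let $A$ consist of $n-1$ or $n$ independent points, each from $\mathbb P$ or $\mathbb Q$. Every moment of $\tilde v(x\mid A)$ is bounded uniformly in $x$ and $n$. If $\gamma_n=0$, the same holds for $|\log\tilde v(x\mid A)|$.*

*Proof.* Part (a) follows from (4) and Lemma A.3(a). For (b), use $g=\chi_R(\cdot-x)$ in (4), with $R=\operatorname{dist}(x,A)\le1$.

For (c), let $\Gamma$ consist of the centres of the $m=(NL)^d$ congruent subcubes of $\mathcal X$, where $L\geq1$ is an integer. By (a), $v_0(\cdot\mid\Gamma)\le L^{-2\nu}$. So $K_A$ is the sum of a matrix of rank at most $m$ and a positive semidefinite matrix of trace at most $|A|L^{-2\nu}$. By Weyl's inequality, its eigenvalue of index $2m$ is at most $|A|L^{-2\nu}/m$. Now vary $L$, and use the bound $|A|\,k(0,0)$ for the first few eigenvalues.

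For (d), let $u\ge1$ and $R=u\ell\le1$. Choose a cube of side $R$ that contains $x$ and lies in $\mathcal X$. For large $n$ we have $n\ell^d\ge1$. By Chernoff's bound, every cell then holds at least $cnR^d$ points, except with probability at most $Ce^{-cu^d}$. Since $\gamma_n\le C\ell^{2s}$, part (a) gives
$$P\big(\tilde v(x\mid A)>Cu^{2\nu}\big)\le Ce^{-cu^d}.$$
For $u\ell>1$, this bound follows from $v_\tau\le k(0,0)$. The lower tail of $\log\tilde v$ is controlled by (b) and the union bound $P(n\operatorname{dist}(x,A)^d\le u)\le Cu$. ∎

The next lemma says that the rescaled kriging variance depends only on the local limit of the design.

**Lemma A.5 (Screening).** *Let $A_n$ be finite sets not containing $x$, and let $\Xi_n=(A_n-x)/\ell$. Suppose that one of the following holds.*

*(i) $\sigma<\infty$, and $\Xi_n$ converges vaguely to a locally finite set $\Xi\not\ni0$ that meets the interior of every cell of $D_R$ for all large integers $R$. In this case put $\mu=\sigma^{-1}\Xi$.*

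*(ii) $\sigma=\infty$, and $w_n\Xi_n$ converges vaguely to $\mu=\lambda\,\mathrm{Leb}$ with $\lambda>0$.*

*Then $0<\operatorname{cap}(\mu)<\infty$ and $\tilde v(x\mid A_n)\to1/\operatorname{cap}(\mu)$. If $\gamma_n>0$, then also $\operatorname{corr}(x,x'\mid A_n)\to0$ for each fixed $x'\ne x$.*

*Proof.* Positivity of the capacity follows from Lemma A.3(a). Finiteness follows by testing with a small bump. Let $\|\cdot\|_\ell$ be the norm of $\mathcal H$ with $\kappa$ replaced by $\kappa\ell$, and put $\mu_n=w_n\Xi_n$. Rescaling (4) gives
$$e_n:=\frac1{\tilde v(x\mid A_n)}=\min\Big\{\|g\|_\ell^2+\int g^2d\mu_n\;:\;g(0)=1\Big\}.$$

*Upper bound.* Let $g$ be a competitor of finite cost for $\operatorname{cap}(\mu)$. Then $\|g\|_\ell\to[g]$. If $\sigma>0$, also $\int g^2d\mu_n\to\int g^2d\mu$.

If $\sigma=0$, then $g$ vanishes on $\Xi$. Take a ball that contains the support of $g$ and whose boundary avoids $\Xi$. For large $n$, the points $a\in\Xi_n$ in this ball correspond one-to-one to those of $\Xi$, and converge to them. Subtract from $g$ the bumps $g(a)\chi_R(\cdot-a)$, with $R$ small and fixed. For large $n$, the result vanishes on $\Xi_n$ and equals $1$ at the origin. It converges to $g$ in $H^s$.

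In every case, $\limsup e_n\le\operatorname{cap}(\mu)$.

*Lower bound.* Pass to a subsequence that attains $\liminf e_n$, and let $g_n$ be the minimisers. There is a $c>0$ such that, for each large integer $R$, all cells of $D_R$ eventually have $\mu_n$-mass at least $c$. By Lemma A.3(a) and (b),
$$\sup_{D_R}|g_n|\le CR^\nu\quad\text{and}\quad[\chi_Rg_n]\le C\qquad\text{for }n\ge n(R),$$
with $C$ independent of $R$.

By Lemma A.3(c), a further subsequence converges locally uniformly to a function $g$, under a common polynomial bound. We have $g(0)=1$ and
$$\int g^2d\mu\le\liminf\int g_n^2d\mu_n.$$
When $\sigma=0$, this inequality says that $g$ vanishes on $\Xi$. It holds because $w_ng_n(a)^2\le e_n$ for $a\in\Xi_n$.

We must replace $g$ by compactly supported functions. Write $\mathcal Dg_n=(2\pi)^{-d/2}|\omega|^s\hat g_n$, so that $\|\mathcal Dg_n\|_{L^2}=[g_n]$. We may assume that $\mathcal Dg_n$ converges weakly in $L^2$ to some $u$. For fixed $R$, the Fourier transforms of $\chi_Rg_n$ converge pointwise to that of $\chi_Rg$. Fatou's lemma therefore gives $\chi_Rg\in H^s$ and $[\chi_Rg]\le C$.

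If $\varphi\in C_c^\infty(\mathbb R^d\setminus\{0\})$, the functional $\langle\mathcal D\,\cdot,\varphi\rangle$ is integration against a Schwartz function $\Phi$. The polynomial bound then gives
$$\lim_{R\to\infty}\langle\mathcal D(\chi_Rg),\varphi\rangle=\int g\,\Phi=\lim_{n\to\infty}\langle\mathcal Dg_n,\varphi\rangle=\langle u,\varphi\rangle .$$
Such $\varphi$ are dense in $L^2$, so $\mathcal D(\chi_Rg)\to u$ weakly. By Mazur's lemma, there are finite convex combinations $\eta_j$ of the $\chi_R$ such that $\mathcal D(\eta_jg)\to u$ strongly. Each $\eta_jg$ is a competitor for $\operatorname{cap}(\mu)$, and $|\eta_jg|\le|g|$. Hence
$$\operatorname{cap}(\mu)\le\|u\|_{L^2}^2+\int g^2d\mu\le\liminf e_n .$$

*Correlation.* Adding the constraint $g((x'-x)/\ell)=0$ changes the minimum from $e_n$ to $e_n/(1-\operatorname{corr}(x,x'\mid A_n)^2)$. The competitors in the upper bound satisfy this constraint for large $n$. So both minima have the same positive limit, and the correlation tends to $0$. ∎

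By the Borel–Cantelli lemma, a homogeneous Poisson process almost surely has the property required of $\Xi$ in (i). Taking $\Xi_n=\Xi\cap D_n$ shows that its capacity is measurable.

**Lemma A.6.** *For $\sigma<\infty$, almost surely $V_\sigma(\lambda)$ is strictly decreasing in $\lambda$, the product $\lambda^bV_\sigma(\lambda)$ is non-decreasing, and*
$$V_\sigma(\lambda)\ge V_0(\lambda)=\lambda^{-b}V_0(1).$$
*Uniformly for bounded $\sigma$,*
$$\mathbb EV_\sigma(1)\le C,\qquad\mathbb E\big|\log(\sigma+V_\sigma(\lambda))\big|\le C(1+|\log\lambda|).$$
*Moreover, $V_\infty(\lambda)=\lambda^{\theta-1}V_\infty(1)$. In particular, $\phi_\sigma$ is strictly concave for every $\sigma\in[0,\infty]$.*

*Proof.* By dilation,
$$\frac1{V_\sigma(\lambda)}=\inf_g\Big\{\lambda^b[g]^2+\sigma^{-1}\sum_{a\in\Pi_1}g(a)^2\Big\}.$$
This gives the weak monotonicity statements, the comparison with $V_0$ and the scaling of $V_0$.

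Let $M_R$ be the least number of points of $\Pi_1$ in a cell of $D_R$. When $M_R\ge1$, a bump function and Lemma A.3(a) give
$$c\,\lambda^{-b}\operatorname{dist}(0,\Pi_1)^{2\nu}\le V_\sigma(\lambda)\le\lambda^{-b}R^{2\nu}+4\sigma/M_R .$$
The first integer $R$ with $M_R\ge1$ has finite moments of all orders, and so does $|\log\operatorname{dist}(0,\Pi_1)|$. This proves the two bounds on expectations.

Almost surely $\sup_RM_R=\infty$, so $V_\sigma(\lambda)\to0$ as $\lambda\to\infty$. Thus $1/V_\sigma$ is a concave, non-decreasing and unbounded function of $\lambda^b$. Such a function is strictly increasing.

The formula for $V_\infty$ follows by dilating by $\lambda^{1/(2s)}$. ∎

The resulting functional $\int f^\theta$ for $\sigma=\infty$ is the one in Widom's eigenvalue asymptotics [27].

**Lemma A.7.** *Let $Z,Z'$ be independent mixed samples with limits $f,f'$, and let $I,I'$ be independent uniform indices. Let $U$ be uniform on $(0,1)$ and $\zeta\sim f$, with $U,\zeta,\Pi_1$ independent. Consider the three arrays*
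$$\tilde v(Z_i\mid Z_1,\dots,Z_{i-1}),\qquad\tilde v(Z_i\mid Z\setminus\{Z_i\}),\qquad\tilde v(Z_i\mid Z'),$$
*assuming (A3) for the third. In each array, the entries at $I$ and $I'$ converge jointly in law to independent copies of, respectively,*
$$V_\sigma(Uf(\zeta)),\qquad V_\sigma(f(\zeta)),\qquad V_\sigma(f'(\zeta)).$$
*In the third case, if $\gamma_n>0$, then $\operatorname{corr}(Z_I,Z_{I'}\mid Z')\to0$ in probability.*

*Proof.* Given distinct indices, the law of $(Z_I,Z_{I'})$ tends to $f\otimes f$ in total variation. By dominated convergence, we may therefore fix $I/n\to t$ and $I'/n\to t'$ in $(0,1)$, and condition on $Z_I=x$ and $Z_{I'}=x'$. Here $x\neq x'$ are interior Lebesgue points of $p$ and $q$ at which $f>0$.

Consider the first array, and condition also on which distribution each point comes from. The proportion of $\mathbb P$-points before $I$, and before $I'$, tends to $\beta$ in probability. The remaining points are independent. For a bounded Borel set $B$, a $\mathbb P$-point falls in $x+\ell B$ with probability $\ell^d(p(x)|B|+o(1))$. The corresponding statements hold for $\mathbb Q$ and for $x'$, and the windows around $x$ and $x'$ are eventually disjoint.

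If $\sigma<\infty$, then $n\ell^d=1$. By the Poisson limit theorem, the two rescaled configurations converge jointly, in the vague topology, to independent Poisson processes of intensities $tf(x)$ and $t'f(x')$.

If $\sigma=\infty$, then $n\ell^d\to\infty$. By Chebyshev's inequality, the configurations weighted by $w_n$ converge vaguely in probability to $tf(x)\,\mathrm{Leb}$ and $t'f(x')\,\mathrm{Leb}$.

Skorokhod's representation and Lemma A.5 now give the claim. For the other two arrays, the argument is the same, with local intensities $f$ and $f'$. The statement on correlations is the last part of Lemma A.5. ∎
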